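# Memory-Traffic Lower Bounds for Exact Quasi-Newton Trust-Region Steps With Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, to leading order, the worst-case memory traffic of the exact $\ell_2$ and shape-changing L-BFGS trust-region steps of Brust, Marcia, and Petra. Let there be $m\ge1$ dense equality constraints, $l\ge3$ stored pairs, and $n\ge r+3$ variables, where $r=m+2l$. We allow arbitrary semialgebraic preprocessing and arbitrary semialgebraic computation on $M$ real registers, both free of charge. If the newest pair is determined by the incoming gradient, either step requires at least $(m+4l-4)n-2r^2-M$ transfers between registers and memory. Thus no encoding of the $2l$ stored vectors avoids the cost of reading them twice. If the whole quasi-Newton matrix is known beforehand, the same bound holds for the $\ell_2$ norm, whereas $(r+\mathcal O(\sqrt r))n$ transfers suffice for the shape-changing norm. With $\mathcal O(r^2)$ registers, all leading terms are attained. The lower bounds come from the Galois groups of the secular equations, and they concern exact steps only.

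**Keywords** Linear Equality Constraints · L-BFGS · Trust-Region Subproblem · Shape-Changing Norm · Lower Bounds · Memory Traffic · Galois Group

## 1 Introduction

A feasible trust-region method for minimizing a function subject to $\mathbf{Ax}=\mathbf b$ obtains its steps from

$$\underset{\|\mathbf s\|\le\Delta}{\text{minimize}}\ \ \mathbf g_k^T\mathbf s+\tfrac12\mathbf s^T\mathbf B_k\mathbf s\quad\text{subject to}\quad\mathbf{As}=\mathbf 0.\tag{1}$$

Here $\mathbf A\in\mathbb R^{m\times n}$ has rank $m$, $\mathbf g_k$ is the gradient, and $\mathbf B_k$ is a limited-memory BFGS (L-BFGS) matrix built from $l$ pairs of vectors. Solvers based on the compact representation pass over these vectors at least twice. The first pass collects inner products. A small problem is then solved, and the second pass assembles the step. For large $n$ the small problem is negligible, and only a few operations are performed on each number fetched from memory. We ask whether a different representation of the data could make the second pass unnecessary.

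### 1.1 Existing methods

With the compact representation of Byrd, Nocedal, and Schnabel [10], an unconstrained quasi-Newton step costs about $4ln$ multiplications, each involving one entry of a stored vector. Burdakov et al. [8] reach this leading cost for trust-region steps, and they study shape-changing norms for which the step has a closed form. Brust, Marcia, and Petra [6] treat (1) in both the $\ell_2$ norm and a shape-changing norm. They count about $(2m+4l)n$ multiplications for the interior step, and more when the trust region is active. Brust et al. [7] reduce the work on $\mathbf A$ to one projection per iteration. For orthogonalization, Balabanov and Grigori [3] replace two passes over a basis by one, using a sketched projector.

We know of no lower bound for (1) beyond the roughly $(m+2l)n$ words given by counting parameters. Such counts go back to Motzkin and Belaga; see [9, Chapter 5]. The two-level memory model is due to Hong and Kung [13]. Their bounds, and those of [4], restrict the arithmetic operations an algorithm performs. Abelson [1] and Luo and Tsitsiklis [15] bound the number of real messages exchanged by two processors, in the latter case for finding a root of a polynomial. Bajaj [2] uses Galois groups to rule out solving optimization problems by radicals.

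### 1.2 Paper contribution

We consider two tasks. In the *updating task*, the newest pair depends on the incoming gradient, as it does in the algorithms of [6]. In the *prepared task*, all of $\mathbf B_k$ may be preprocessed before the gradient is revealed. Table 1 summarizes the results.

**Table 1** Leading term of the optimal worst-case number of transfers for an exact step, in the model of Section 2.3. Here $r\to\infty$, $r=o(n)$, and $Cr^2\le M=o(rn)$ for an absolute constant $C$.

| Task | $\ell_2$ norm | Shape-changing norm |
|---|---|---|
| Updating | $(m+4l)n$ | $(m+4l)n$ |
| Prepared | $(m+4l)n$ | $(m+2l)n$ |

The main contribution is the lower bound in the three entries $(m+4l)n$. It exceeds the parameter count by a full pass over the stored pairs, although the preprocessed table may be nonlinear and arbitrarily redundant. The second row shows that the closed form of the shape-changing step gives a provable advantage, which approaches a factor of two when $m\ll l$. The first row shows that a single BFGS update removes this advantage.

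The idea of the proof is as follows. Until a program has made one pass, nothing in its memory distinguishes the relevant root of the secular equation from the other roots. The words it uses afterwards must therefore determine the steps belonging to all the roots. Together these steps contain about $2ln$ independent parameters.

### 1.3 Outline

Section 2 defines the steps and the cost model. Section 3 gives the hard instances and a general lower bound, which Sections 4 and 5 apply to the two norms. Section 6 proves the upper bounds and discusses inexact steps. Section 7 concludes.

## 2 Background

Throughout, $m\ge1$, $l\ge3$, $r=m+2l$, and $n\ge r+3$.

### 2.1 Limited-memory quasi-Newton matrices

A pair $(\mathbf s_i,\mathbf y_i)$ is *admissible* if $\mathbf{As}_i=\mathbf 0$ and $\mathbf s_i^T\mathbf y_i>0$. The matrix $\mathbf B_k$ is obtained from $\gamma_k\mathbf I$ by the updates

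$$\mathbf B\leftarrow\mathbf B-\frac{\mathbf B\mathbf s_i\mathbf s_i^T\mathbf B}{\mathbf s_i^T\mathbf B\mathbf s_i}+\frac{\mathbf y_i\mathbf y_i^T}{\mathbf s_i^T\mathbf y_i},\qquad i=k-l,\dots,k-1,$$

where $\gamma_k=\mathbf y_{k-1}^T\mathbf y_{k-1}/\mathbf s_{k-1}^T\mathbf y_{k-1}$.

Let $\mathbf P$ be the orthogonal projector onto $\mathrm{Null}(\mathbf A)$. The *reduced matrix* is the restriction of $\mathbf{PB}_k\mathbf P$ to $\mathrm{Null}(\mathbf A)$. Since $\mathbf{Ps}_i=\mathbf s_i$, it obeys the same recursion with the pairs $(\mathbf s_i,\mathbf{Py}_i)$; compare [7]. The span of these vectors has an orthonormal basis $\mathbf q_1,\dots,\mathbf q_L$ of eigenvectors, $L\le2l$, with eigenvalues $\mu_1,\dots,\mu_L$. If eigenvalues coincide, any such basis is allowed. Put

$$\mathcal W=\mathrm{Range}(\mathbf A^T)+\mathrm{span}\{\mathbf q_1,\dots,\mathbf q_L\}.$$

On $\mathcal W^\perp$ the reduced matrix has the single eigenvalue $\mu_0=\gamma_k$.

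### 2.2 Trust-region steps

For a vector $\mathbf g$, let $\mathbf g_\perp$ be its projection onto $\mathcal W^\perp$, and set $u_0=\mathbf g_\perp^T\mathbf g_\perp$ and $u_a=(\mathbf q_a^T\mathbf g)^2$. Define

$$\mathbf V(\sigma)\mathbf g=\frac{\mathbf g_\perp}{\mu_0+\sigma}+\sum_{a=1}^L\frac{\mathbf q_a^T\mathbf g}{\mu_a+\sigma}\,\mathbf q_a,\qquad\psi_j(\sigma)=\sum_{a=0}^L\frac{u_a}{(\mu_a+\sigma)^j}.\tag{2}$$

The $\ell_2$ step for $\mathbf g=\mathbf g_k$ is $-\mathbf V(\sigma^*)\mathbf g$. Here $\sigma^*=0$ if $\psi_2(0)\le\Delta^2$, and otherwise $\sigma^*$ is the positive solution of $\psi_2(\sigma)=\Delta^2$.

On $\mathrm{Null}(\mathbf A)$, the shape-changing norm of [6, 8] is the largest of the numbers $|\mathbf q_a^T\mathbf s|$ and $\|\mathbf s_\perp\|_2$. The corresponding step is

$$-\sum_{a=1}^L\min\Big(\frac1{\mu_a},\frac{\Delta}{\sqrt{u_a}}\Big)(\mathbf q_a^T\mathbf g)\,\mathbf q_a-\min\Big(\frac1{\mu_0},\frac{\Delta}{\sqrt{u_0}}\Big)\mathbf g_\perp,\tag{3}$$

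where terms with $u_a=0$ are omitted. A term is *truncated* if the second entry of its minimum is strictly smaller.

### 2.3 Cost model

The input is divided into *data* and a *query*. In the prepared task, the data are $\mathbf A$, $\Delta$, and $l$ admissible pairs, and the query is any $\mathbf g_k\in\mathbb R^n$. In the updating task, the data are $\mathbf A$, $\Delta$, the $l-1$ older admissible pairs, $\mathbf s_{k-1}$, and $\mathbf g_{k-1}$. The query is then any $\mathbf g_k$ for which $\mathbf y_{k-1}=\mathbf g_k-\mathbf g_{k-1}$ completes an admissible pair.

A machine has $M$ registers and a memory, and each register or memory cell holds one real number. Initially the memory contains the query and a finite *table* of arbitrary size, whose words are semialgebraic functions of the data. All other locations are zero, including $n$ cells reserved for the output.

A *program* for given $n,m,l$ is a finite tree of instructions. An instruction may do one of the following:

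- load a cell into a register, or store a register in a cell;
- set a register to a semialgebraic function of the registers;
- branch on a semialgebraic condition on the registers.

Only loads and stores, called *transfers*, are counted. Branching permits adaptive addressing. Factorizations, eigendecompositions, and exact polynomial root-finding are semialgebraic, so they are free in preprocessing and within the registers.

We use three standard facts [5, Chapters 2 and 8].

1. If finitely many semialgebraic sets cover an open ball, one of them contains an open ball.
2. A semialgebraic function on an open ball is analytic on some smaller ball.
3. The domain of a semialgebraic function $h$ splits into finitely many semialgebraic pieces, on each of which some polynomial $G$ satisfies $G(x,h(x))=0$ and $G(x,\cdot)\not\equiv0$ at every point $x$.

For Galois theory and the lemmas of Gauss and Hensel we refer to [14].

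## 3 A General Lower Bound

### 3.1 The hard instances

Let $\boldsymbol\Theta$ be a variable skew-symmetric $N\times N$ matrix, and let $\mathbf o_1,\dots,\mathbf o_N$ be the columns of $(\mathbf I-\boldsymbol\Theta)(\mathbf I+\boldsymbol\Theta)^{-1}$. These matrices form a dense subset of the rotation group. For even $L$, fix angles $0<\theta_1<\dots<\theta_{L/2}<\pi/6$.

The *base instance* in $\mathbb R^N$ has the $m'$ constraint rows $\mathbf o_{L+1}^T,\dots,\mathbf o_{L+m'}^T$ and the pairs

$$\mathbf s_i=\mathbf o_{2i-1},\qquad\mathbf y_i=2\cos\theta_i\,\mathbf c_i,\qquad\text{where }\ \mathbf c_i=\cos\theta_i\,\mathbf o_{2i-1}+\sin\theta_i\,\mathbf o_{2i}.$$

Each pair has $\mathbf y_i^T\mathbf y_i/\mathbf s_i^T\mathbf y_i=2$, so $\mu_0=2$. The updates act in mutually orthogonal planes. On the $i$th plane they give $2(\mathbf o_{2i}\mathbf o_{2i}^T+\mathbf c_i\mathbf c_i^T)$, with eigenvalues $2(1\pm\sin\theta_i)$. Hence $\mu_0,\dots,\mu_L$ are distinct constants greater than $1$, and the $\mathbf q_a$ are rational functions of $\boldsymbol\Theta$.

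*Prepared family.* Take the base instance with $(N,m',L)=(n,m,2l)$ and the query $\mathbf g_k=\mathbf v$.

*Updating family.* Place the base instance with $(N,m',L)=(n-2,m-1,2l-2)$ in the first $N$ coordinates. Add the constraint row $\mathbf e_{n-1}^T$, and set

$$\mathbf s_{k-1}=\mathbf e_n,\qquad\mathbf g_{k-1}=-\mathbf e_n,\qquad\mathbf g_k=\big(\mathbf v,\sqrt{1-\|\mathbf v\|_2^2},\,0\big),\quad\|\mathbf v\|_2<1.$$

Then $\mathbf s_{k-1}^T\mathbf y_{k-1}=1$ and $\gamma_k=2$. With $\mathbf p=\mathbf{Pg}_k$, the reduced matrix is

$$(\bar{\mathbf B}\oplus0)+(\mathbf p+\mathbf e_n)(\mathbf p+\mathbf e_n)^T,\tag{4}$$

where $\bar{\mathbf B}$ is the reduced matrix of the base instance and the zero block acts on $\mathbf e_n$.

From here to the end of Section 5, the symbols $\mathcal W,\mathbf q_a,\mu_a,u_a,\mathbf V,\psi_j$ refer to the base instance, with $\mathbf v$ in place of $\mathbf g$. We write $\hat{\mathbf s}$ for the first $N$ coordinates of the required step, and put

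$$\rho=\dim\mathcal W=m'+L,\qquad\mathcal Y=\mathrm{span}\{\mathbf q_1,\dots,\mathbf q_L,\mathbf v_\perp\}.$$

In both families $L\ge4$ and $N-\rho\ge3$.

Fix a point $(\boldsymbol\Theta,\mathbf v)$ with $\|\mathbf v\|_2<1$ and all $u_a>0$. Choose $\Delta\in(0,1)$ so small that, at this point, the unconstrained-radius minimizer of (1) is longer than $\Delta$ and every nonzero term of the shape-changing step is truncated. We work in a small ball around this point.

### 3.2 Algebraic form of a computation

Fix a correct program. By the facts in Section 2.3, we may pass to a smaller ball on which the following hold:

- The program follows a single path.
- Every word that occurs is an analytic algebraic function of $(\boldsymbol\Theta,\mathbf v)$.
- Every table word is algebraic over $\mathbb R(\boldsymbol\Theta)$.
- Every computed word is algebraic over the field generated over $\mathbb R$ by its operands.

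The analytic algebraic functions on the ball form an integral domain. Let $\Omega$ be an algebraic closure of its field of fractions, and let a bar over a subfield denote its algebraic closure in $\Omega$. Put

$$\mathbb D=\overline{\mathbb R(\boldsymbol\Theta)},\qquad\mathbb E=\mathbb D(\mathbf v).$$

The table lies in $\mathbb D$, the entries of $\mathbf v$ are algebraically independent over $\mathbb D$, and $\Omega=\overline{\mathbb E}$.

We regard $\mathcal W$ and $\mathcal Y$ as subspaces of $\Omega^N$. A subspace is *defined over* a field if it has a basis with entries in that field. As the parameters range over all real values, $\mathcal W$ and $\mathcal Y$ range over dense subsets of their Grassmannians. The free entries of their reduced echelon bases are therefore algebraically independent over $\mathbb R$. For any field $\mathbb R\subset\mathbb F\subset\Omega$, it follows that

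$$\begin{aligned}\mathcal W\text{ defined over }\mathbb F&\ \Longrightarrow\ \operatorname{trdeg}_{\mathbb R}\mathbb F\ge\rho(N-\rho),\\ \mathcal Y\text{ defined over }\mathbb F&\ \Longrightarrow\ \operatorname{trdeg}_{\mathbb R}\mathbb F\ge(L+1)(N-L-1).\end{aligned}\tag{5}$$

### 3.3 Automorphisms that fix the memory

We now construct an automorphism that corresponds to moving $\mathbf v$ once around the complex cone $u_0=0$.

The quadratic form $u_0\in\mathbb D[\mathbf v]$ has rank $N-\rho\ge3$, so it is irreducible. It has degree two in $v_1$. Let $\eta$ be one of its two distinct roots in $\Lambda=\overline{\mathbb D(v_2,\dots,v_N)}$, and put $t=v_1-\eta$. In the power series ring $\Lambda[[t]]$, the form $u_0$ has order one, and every polynomial in $\mathbb D[\mathbf v]$ that is not divisible by $u_0$ is a unit. In particular,

$$\text{every nonzero real polynomial in }u_1,\dots,u_L\text{ is a unit of }\Lambda[[t]].\tag{6}$$

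Indeed, in orthonormal coordinates adapted to the $\mathbf q_a$ and to $\mathcal W^\perp$, such a polynomial shares no variable with $u_0$.

By the Newton–Puiseux theorem, the Puiseux series in $t$ over $\Lambda$ form an algebraically closed field. We identify $\Omega$ with the subfield of series that are algebraic over $\Lambda(t)$. The substitution

$$\iota:\ t^{x}\longmapsto e^{2\pi\mathrm ix}\,t^{x}\qquad(x\in\mathbb Q)$$

is an automorphism of $\Omega$ that fixes $\mathbb E$. It fixes the square roots of a Laurent series of even order, and it negates those of a Laurent series of odd order. Let $\Gamma$ be the group generated by all $\alpha\iota\alpha^{-1}$ with $\alpha\in\mathrm{Aut}(\Omega/\mathbb E)$.

**Lemma 1** *Let $\mathbb R\subset\mathbb K\subset\mathbb D$, where $\mathbb K$ is algebraically closed and $\mathcal W$ is not defined over $\mathbb K$. Then $\Gamma$ fixes every element of $\mathbb D$ and of $\overline{\mathbb K(\mathbf v)}$.*

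*Proof* The claim for $\mathbb D$ holds because $\Gamma$ fixes $\mathbb E$.

Suppose that $u_0$ divides a nonzero polynomial in $\mathbb K[\mathbf v]$. Irreducible polynomials over an algebraically closed field remain irreducible over every extension. Hence a nonzero scalar multiple of $u_0$ has coefficients in $\mathbb K$. The matrix of this quadratic form has null space $\mathcal W$, so $\mathcal W$ is defined over $\mathbb K$, a contradiction. Thus every nonzero element of $\mathbb K[\mathbf v]$ is a unit of $\Lambda[[t]]$.

Let $z\in\overline{\mathbb K(\mathbf v)}$, and clear denominators in its minimal polynomial. The leading coefficient and the discriminant are nonzero elements of $\mathbb K[\mathbf v]$, hence units. By Hensel's lemma the polynomial splits over $\Lambda[[t]]$, and so $\iota(z)=z$.

Every $\alpha\in\mathrm{Aut}(\Omega/\mathbb E)$ fixes $\mathbb K(\mathbf v)$ and therefore maps $\overline{\mathbb K(\mathbf v)}$ onto itself. Hence $\alpha\iota\alpha^{-1}$ also fixes this field pointwise. □

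### 3.4 Counting transfers

**Lemma 2** *(a) If $\Gamma$ does not fix $\hat{\mathbf s}$, the program makes at least $\rho(N-\rho)$ transfers.*

*(b) If the $\Gamma$-orbit of $\hat{\mathbf s}$ spans $\mathcal Y$, the number of transfers is at least*

$$\rho(N-\rho)+(L+1)(N-L-1)-M-1.\tag{7}$$

*Proof* At any moment, let $\mathbb K$ be the algebraic closure of the field generated over $\mathbb R$ by the table words loaded so far. The query, the registers, and all words stored so far lie in $\overline{\mathbb K(\mathbf v)}$. The table lies in $\mathbb D$. By Lemma 1, as long as $\mathcal W$ is not defined over $\mathbb K$, the group $\Gamma$ fixes every word in the machine.

Under either hypothesis, $\Gamma$ does not fix the output. There is therefore a first load after which $\mathcal W$ is defined over $\mathbb K$. By (5), at least $\rho(N-\rho)$ table words have been loaded by then. This proves (a).

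For (b), cut the computation immediately before that load. Let $\mathbb F$ be generated over $\mathbb R$ by the contents, at the cut, of

- the $M$ registers,
- the $T_1$ cells that are loaded after the cut, and
- the $T_2$ output cells that were written before the cut.

All these words are fixed by $\Gamma$. By induction over the remaining instructions, $\hat{\mathbf s}$ has its entries in $\overline{\mathbb F}$. Since $\Gamma$ fixes $\mathbb F$, it maps $\overline{\mathbb F}$ onto itself. The whole orbit of $\hat{\mathbf s}$ thus has entries in $\overline{\mathbb F}$, and $\mathcal Y$ is defined over $\overline{\mathbb F}$. From (5),

$$M+T_1+T_2\ge(L+1)(N-L-1).$$

The program makes at least $\rho(N-\rho)-1$ loads before the cut, $T_1$ loads after it, and $T_2$ stores. Adding these gives (7). □

To check the hypothesis of (b), we use the nonsingularity of Cauchy matrices. By (2), if $\sigma_0,\dots,\sigma_L\in\Omega$ are distinct and differ from all $-\mu_a$, then

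$$\mathrm{span}\{\mathbf V(\sigma_0)\mathbf v,\dots,\mathbf V(\sigma_L)\mathbf v\}=\mathcal Y.\tag{8}$$

## 4 Lower Bound with an $\ell_2$ TR Constraint

### 4.1 The secular equation

In the prepared family, $\hat{\mathbf s}=-\mathbf V(\sigma^*)\mathbf v$ and $\psi_2(\sigma^*)=\Delta^2$.

In the updating family, write the step as $\hat{\mathbf s}+\tau\mathbf e_n$ and put $\xi=\mathbf p^T\hat{\mathbf s}+\tau$. By (4), the optimality conditions at $\sigma=\sigma^*$ are

$$(\bar{\mathbf B}+\sigma\mathbf I)\hat{\mathbf s}=-(1+\xi)\mathbf p,\qquad\sigma\tau+\xi=0.$$

Since $\mathbf p^T\mathbf V(\sigma)\mathbf v=\psi_1(\sigma)$, their solution is

$$\hat{\mathbf s}=-\frac{1+\sigma}{1+\sigma+\sigma\psi_1(\sigma)}\mathbf V(\sigma)\mathbf v,\qquad\tau=\frac{\psi_1(\sigma)}{1+\sigma+\sigma\psi_1(\sigma)}.$$

In both families, then, $\hat{\mathbf s}$ is a nonzero multiple of $\mathbf V(\sigma^*)\mathbf v$. The condition that the step has length $\Delta$ reads

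$$\psi_2(\sigma)=\chi\big(\sigma,\psi_1(\sigma)\big),\tag{9}$$

where $\chi$ and its denominator $\omega$ are given by

$$\begin{aligned}&\text{prepared:}&&\omega(\sigma)=1,&&\chi(\sigma,w)=\Delta^2,\\&\text{updating:}&&\omega(\sigma)=(1+\sigma)^2,&&\chi(\sigma,w)=\big(\Delta^2(1+\sigma+\sigma w)^2-w^2\big)/\omega(\sigma).\end{aligned}$$

Thus $\sigma^*$ is a root of

$$F(\sigma)=\omega(\sigma)\Big[\psi_2(\sigma)-\chi\big(\sigma,\psi_1(\sigma)\big)\Big]\prod_{a=0}^L(\mu_a+\sigma)^2.$$

This is a polynomial in $\sigma$ and $\mathbf u=(u_0,\dots,u_L)$. In $\sigma$ it has degree $2L+2$ or $2L+4$ and leading coefficient $-\Delta^2$.

### 4.2 Permuting the roots

We follow the classical strategy of finding a transposition and proving double transitivity, as in Harris [12].

**Lemma 3** *The roots of $F$ in $\Omega$ are distinct and lie outside $Z=\{-1,-\mu_0,\dots,-\mu_L\}$. The group $\Gamma$ induces every permutation of them.*

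*Proof* The $u_a$ are algebraically independent over $\mathbb D$. A tilde will indicate that the index $a=0$ is omitted from all sums and products. Then

$$F\equiv(\mu_0+\sigma)^2\tilde F\pmod{u_0}.\tag{10}$$

*Step 1: neither $F$ nor $\tilde F$ vanishes on $Z$.* For some real constant $c_a$,

$$F(-\mu_a)=\big(\omega(-\mu_a)u_a+c_au_a^2\big)\prod_{b\ne a}(\mu_b-\mu_a)^2,\tag{11}$$

and $\omega(-\mu_a)\ne0$ because $\mu_a>1$. The value $F(-1)$ is a nonzero multiple of $\psi_2(-1)-\Delta^2$ or of $(1-\Delta^2)\psi_1(-1)^2$, and neither is the zero polynomial. The same reasoning applies to $\tilde F$ at $-1,-\mu_1,\dots,-\mu_L$. Finally, $\tilde F(-\mu_0)\neq0$ because $\tilde\psi_1(-\mu_0)$ and $\tilde\psi_2(-\mu_0)$ are independent linear forms in $\mathbf u$.

*Step 2: $\tilde F$ has simple roots.* Otherwise $\tilde F$ has a repeated factor of positive degree in $\sigma$ in the ring $\mathbb R[u_1,\dots,u_L,\sigma]$. At a root $\sigma$ of that factor, all derivatives $\partial\tilde F/\partial u_a$ vanish. Since $\sigma\notin Z$, this says that

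$$\frac1{\mu_a+\sigma}=\frac{\partial\chi}{\partial w}\big(\sigma,\tilde\psi_1(\sigma)\big),\qquad a=1,\dots,L.$$

This is impossible because the $\mu_a$ are distinct.

*Step 3: $\iota$ acts as a transposition.* By (6), the discriminant of $\tilde F$ and the value $\tilde F(-\mu_0)$ are units of $\Lambda[[t]]$. By (10) and Hensel's lemma, $-F/\Delta^2$ factors over $\Lambda[[t]]$ into distinct linear factors, which are units at $\sigma=-\mu_0$, and one quadratic

$$(\mu_0+\sigma)^2+\beta_1(\mu_0+\sigma)+\beta_0,\qquad\beta_0,\beta_1\in t\Lambda[[t]].$$

By (11), $F(-\mu_0)$ has order one, and hence so does $\beta_0$. The discriminant $\beta_1^2-4\beta_0$ therefore has order one. Thus $\iota$ exchanges the two roots of the quadratic and fixes the others. In particular, all roots are distinct.

*Step 4: the Galois group over $\mathbb D(\mathbf u)$ is doubly transitive.* Consider the variety over $\mathbb D$

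$$X=\{(\sigma_1,\sigma_2,\mathbf u):\ \sigma_1\ne\sigma_2,\ \ \sigma_1,\sigma_2\notin Z,\ \ \sigma_1\text{ and }\sigma_2\text{ satisfy (9)}\}.$$

Distinct orbits of the Galois group on ordered pairs of distinct roots give distinct irreducible components of $X$. It suffices to show that $X$ is irreducible.

Map a point of $X$ to $(\sigma_1,\sigma_2,w_1,w_2)$, where $w_i=\psi_1(\sigma_i)$. The fiber is given by four linear equations in $\mathbf u$:

$$\psi_1(\sigma_i)=w_i,\qquad\psi_2(\sigma_i)=\chi(\sigma_i,w_i),\qquad i=1,2.$$

These always have rank four. Indeed, a nontrivial combination of the functions $\mu\mapsto(\mu+\sigma_i)^{-j}$, $i,j\in\{1,2\}$, has at most three zeros, so it cannot vanish at all of $\mu_0,\dots,\mu_L$. Hence $X$ is a bundle of affine spaces over a nonempty Zariski-open subset of $\mathbb D^4$, and it is irreducible.

*Step 5: conclusion.* Use the adapted coordinates of $\mathbf v$ from Section 3.3. Replace each coordinate $\mathbf q_a^T\mathbf v$ by $u_a$, and one coordinate in $\mathcal W^\perp$ by $u_0$. The resulting $N$ elements generate a purely transcendental extension $\mathbb E_0$ of $\mathbb D(\mathbf u)$, so the Galois group of $F$ over $\mathbb E_0$ is still doubly transitive.

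The field $\mathbb E$ arises from $\mathbb E_0$ by adjoining square roots of elements of $\mathbb E_0$. The Galois group of $F$ over $\mathbb E$ is therefore a normal subgroup of the one over $\mathbb E_0$. It contains a transposition by Step 3, hence all transpositions, and so it is the full symmetric group. Consequently the elements $\alpha\iota\alpha^{-1}$ induce all transpositions. □

### 4.3 Computational complexity

**Theorem 1** *Every program that computes the exact $\ell_2$ step makes, on some input, at least*

$$(m+4l)n-2r^2-M$$

*transfers in the prepared task, and at least*

$$(m+4l-4)n-2r^2-M$$

*transfers in the updating task.*

*Proof* The vector $\mathbf V(\sigma)\mathbf v$ is a rational function of $\sigma$ with coefficients in $\mathbb E$. For $\alpha\in\Gamma$, the vector $\alpha(\hat{\mathbf s})$ is therefore a nonzero multiple of $\mathbf V(\alpha(\sigma^*))\mathbf v$. By Lemma 3 and (8), the orbit of $\hat{\mathbf s}$ spans $\mathcal Y$, so Lemma 2(b) applies.

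For the prepared and updating families, (7) equals

$$r(n-r)+(2l+1)(n-2l-1)-M-1$$

and

$$(r-3)(n-r+1)+(2l-1)(n-2l-1)-M-1,$$

respectively. The stated bounds follow from $2l+1\le r$. □

## 5 Lower Bound with a Shape-Changing TR Constraint

Formula (3) involves no multiplier $\sigma^*$. In the updating task, however, the eigenvectors depend on the query, and normalizing them introduces square roots. We show that $\Gamma$ changes the signs of these square roots one at a time.

### 5.1 Eigendecomposition after the update

Consider the updating family. The $2l$ vectors $\mathbf s_i,\mathbf{Py}_i$ span $\mathcal Y\oplus\mathbb R\mathbf e_n$, and this space contains $\mathbf{Pg}_k$. On it, (4) is a positive rank-one modification of a diagonal matrix with the distinct entries $0,\mu_0,\dots,\mu_L$, by a vector with no zero component. The eigenvalues therefore strictly interlace these entries [11]. They are $-\sigma_1,\dots,-\sigma_{L+2}$, where the $\sigma_j$ are the zeros of

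$$H(\sigma)=1+\sigma^{-1}+\psi_1(\sigma).$$

The eigenvectors are

$$\mathbf w_j=\mathbf V(\sigma_j)\mathbf v+\sigma_j^{-1}\mathbf e_n.$$

We have $\mathbf g_k^T\mathbf w_j=\psi_1(\sigma_j)=-1-\sigma_j^{-1}$. This is nonzero, since otherwise $\sigma_j=-1$ and $\psi_1(-1)=0$, whereas $\psi_1(-1)>0$. By the choice of $\Delta$, all $L+2$ terms of the step are truncated. For suitable signs of the $\nu_j$, the step is

$$\mathbf s=\Delta\sum_{j=1}^{L+2}\frac{\mathbf w_j}{\nu_j},\qquad\nu_j^2=\psi_2(\sigma_j)+\sigma_j^{-2}=-H'(\sigma_j).\tag{12}$$

### 5.2 Changing one sign

**Lemma 4** *For each $j$, some element of $\Gamma$ negates $\nu_j$ and fixes all $\sigma_i$ and all $\nu_i$ with $i\ne j$.*

*Proof* The $\sigma_j$ are the roots of the monic polynomial

$$G(\sigma)=\sigma H(\sigma)\prod_{a=0}^L(\mu_a+\sigma)=(\mu_0+\sigma)\tilde G(\sigma)+u_0\,\sigma\prod_{a=1}^L(\mu_a+\sigma),\tag{13}$$

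where the tilde again omits the index $0$. By interlacing, the discriminant of $\tilde G$ is a nonzero polynomial in $u_1,\dots,u_L$. Substitution shows that the same is true of the values of $\tilde G$ at $0,-\mu_0,\dots,-\mu_L$. All these are units by (6).

It follows that $G$ has simple roots modulo $t$. Hence every $\sigma_j$ lies in $\Lambda[[t]]$ and is fixed by $\iota$. Exactly one root, say $\sigma_1$, is congruent to $-\mu_0$. By (13), $\mu_0+\sigma_1$ has order one. The term $u_0/(\mu_0+\sigma_1)^2$ of $\nu_1^2$ thus has order $-1$, while its other terms are power series. Therefore $\iota(\nu_1)=-\nu_1$.

For $j\ne1$, the residue of $\sigma_j$ modulo $t$ is a simple zero of the reduction of $\tilde H$. So $\nu_j^2\equiv-\tilde H'(\sigma_j)$ is a unit, and $\iota(\nu_j)=\nu_j$. This proves the lemma for $j=1$.

Next we show that $G$ is irreducible over $\mathbb E$. As a polynomial in $\mathbf v$ over $\mathbb D(\sigma)$, it is quadratic and its quadratic part has rank $N-m'\ge3$, so it is irreducible. If $G$ had a factor $\sigma-c$ with $c\in\mathbb D$, then setting $\mathbf v=\mathbf 0$ would give $c\in\{-1,-\mu_0,\dots,-\mu_L\}$. At each of these points, however, $G(c)$ is a nonzero linear form in $\mathbf u$. By Gauss's lemma, $G$ is irreducible in $\mathbb D[\mathbf v,\sigma]$ and hence in $\mathbb E[\sigma]$.

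We may thus choose $\alpha\in\mathrm{Aut}(\Omega/\mathbb E)$ with $\alpha(\sigma_1)=\sigma_j$. It permutes the $\sigma_i$, and it permutes the $\nu_i$ in the same way up to sign. The element $\alpha\iota\alpha^{-1}$ has the required properties. □

### 5.3 Computational complexity

**Theorem 2** *Every program that computes the exact shape-changing step makes, on some input, at least $(m+4l-4)n-2r^2-M$ transfers in the updating task, and at least $r(n-r)$ transfers in the prepared task.*

*Proof* In the updating family, let $\alpha_j\in\Gamma$ be given by Lemma 4. From (12),

$$\hat{\mathbf s}-\alpha_j(\hat{\mathbf s})=\frac{2\Delta}{\nu_j}\mathbf V(\sigma_j)\mathbf v.$$

By (8), the span of the orbit of $\hat{\mathbf s}$ contains $\mathcal Y$. It equals $\mathcal Y$, because $\hat{\mathbf s}\in\mathcal Y$ and $\mathcal Y$ is defined over $\mathbb E$. Lemma 2(b) now gives the same count as in Theorem 1.

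In the prepared family, (3) is the sum of a vector with entries in $\mathbb E$ and the vector $-\Delta\mathbf v_\perp/\sqrt{u_0}$. The automorphism $\iota$ negates the latter, so Lemma 2(a) applies. □

## 6 Upper Bounds

### 6.1 Accumulating vectors in one pass

Let $\boldsymbol\Phi\in\mathbb R^{n\times d}$ depend only on the data. Suppose we want $J$ linear combinations of its columns, in which the coefficient of a column depends on $\mathbf g$ only through its inner product with that column. Summation by parts allows one reading of the table to serve for both the inner products and the combinations.

Split $\boldsymbol\Phi$ into $K=\lceil d/b\rceil$ blocks $\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_K$ of $b$ columns, padding with zeros. Let $\mathbf R_a(\boldsymbol\Phi_a^T\mathbf g)\in\mathbb R^{b\times J}$ hold the coefficients for block $a$. We assume that the registers can evaluate $\mathbf R_a$. The table consists of

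$$\mathbf X_a=\boldsymbol\Phi_a-\boldsymbol\Phi_{a+1},\quad a=0,\dots,K,\qquad\text{with }\ \boldsymbol\Phi_0=\boldsymbol\Phi_{K+1}=\mathbf 0.$$

> **Algorithm 1: Accumulation from block differences**
>
> Initialize $\mathbf d_0=\mathbf 0$, $\mathbf C_0=\mathbf 0$, and $\mathbf U=\mathbf 0\in\mathbb R^{n\times J}$.
>
> For $a=0,\dots,K$:
>
> 1. In one loop over the $n$ rows, compute $\mathbf X_a^T\mathbf g$ and update $\mathbf U\leftarrow\mathbf U+\mathbf X_a\mathbf C_a$.
> 2. If $a<K$, set $\mathbf d_{a+1}=\mathbf d_a-\mathbf X_a^T\mathbf g$ and $\mathbf C_{a+1}=\mathbf C_a+\mathbf R_{a+1}(\mathbf d_{a+1})$.

**Lemma 5** *Let $1\le J\le d$ and $b=\lceil\sqrt{Jd}\,\rceil$. Algorithm 1 computes $\boldsymbol\Phi^T\mathbf g$ and the $J$ combinations with $(d+\mathcal O(\sqrt{Jd}))n$ transfers and $\mathcal O(d^2)$ registers.*

*Proof* By induction, $\mathbf d_a=\boldsymbol\Phi_a^T\mathbf g$. At termination,

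$$\mathbf U=\sum_{a=0}^K(\boldsymbol\Phi_a-\boldsymbol\Phi_{a+1})\mathbf C_a=\sum_{a=1}^K\boldsymbol\Phi_a(\mathbf C_a-\mathbf C_{a-1})=\sum_{a=1}^K\boldsymbol\Phi_a\mathbf R_a(\mathbf d_a).$$

For each row, line 1 loads $b+J+1$ words and stores $J$. The total is at most $(d/b+2)(b+2J+1)n$. Besides the current row, the registers hold the vectors $\mathbf d_a$ and one matrix $\mathbf C_a$. □

### 6.2 Exact steps

**Theorem 3** *With $\mathcal O(r^2)$ registers, the exact shape-changing step in the prepared task can be computed with $(r+\mathcal O(\sqrt r))n$ transfers. Either exact step, in either task, can be computed with $(m+4l+\mathcal O(\sqrt m))n+\mathcal O(l^2)$ transfers.*

*Proof* For the first claim, let $\boldsymbol\Phi$ consist of an orthonormal basis of $\mathrm{Range}(\mathbf A^T)$ and the $\mathbf q_a$, padded with zeros to $r$ columns. Load $\Delta$ and the eigenvalues. Lemma 5 with $J=2$ yields $\boldsymbol\Phi\boldsymbol\Phi^T\mathbf g$ and the sum over $a$ in (3). Forming $\mathbf g_\perp$, its norm, and the step takes $\mathcal O(n)$ further transfers.

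For the second claim, compute $\mathbf{Pg}_k$ by Lemma 5 with $d=m$ and $J=1$. The rest is the two-pass scheme of [7, 8]. The table holds the known vectors $\mathbf s_i,\mathbf{Py}_i$ and their Gram matrix. In the updating task it also holds $\mathbf g_{k-1}$ and $\mathbf{Pg}_{k-1}$, so $\gamma_k$ and $\mathbf{Py}_{k-1}$ cost $\mathcal O(n)$ transfers.

One pass of $2ln+\mathcal O(n)$ transfers completes the Gram matrix of $\mathbf{Pg}_k$ and the $2l$ vectors $\mathbf s_i,\mathbf{Py}_i$. By Section 2, either step is a combination of these vectors, with coefficients that can be chosen as semialgebraic functions of the Gram matrix, $\gamma_k$, and $\Delta$. A second pass of the same size forms the step. □

Theorems 1–3 together establish Table 1. The term $-M$ in the lower bounds cannot be dropped, since each additional register can keep one word from the first pass for use in the second.

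### 6.3 Inexact steps

For large $l$, exactness is essential in Theorem 1. This remains so if long vectors enter only through inner products and linear combinations.

**Corollary 1** *In the prepared task, suppose that $\max_{a\ge1}\mu_a\le\kappa\min_{a\ge1}\mu_a$. Let $0<\varepsilon<1$, and suppose that*

$$J=1+\big(1+\lfloor\log_2\kappa\rfloor\big)\big\lceil\log_3(1/\varepsilon)\big\rceil\le r.$$

*Then a vector in $\mathrm{Null}(\mathbf A)$ that approximates the $\ell_2$ step with relative error at most $\varepsilon$ can be computed with $(r+\mathcal O(\sqrt{Jr}))n$ transfers and $\mathcal O(r^2)$ registers.*

*Proof* Divide $\mu_1,\dots,\mu_L$ among $1+\lfloor\log_2\kappa\rfloor$ intervals of the form $[2c/3,4c/3)$, and let $h=\lceil\log_3(1/\varepsilon)\rceil$. For $\mu$ in such an interval and $\sigma\ge0$,

$$\sum_{j=0}^{h-1}\frac{(c-\mu)^j}{(c+\sigma)^{j+1}}=\frac1{\mu+\sigma}\left(1-\Big(\frac{c-\mu}{c+\sigma}\Big)^h\right).\tag{14}$$

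The left side thus approximates $1/(\mu+\sigma)$ with relative error at most $3^{-h}\le\varepsilon$.

With $\boldsymbol\Phi$ as in the first part of the proof of Theorem 3, accumulate $\boldsymbol\Phi\boldsymbol\Phi^T\mathbf g$. For each interval and each $j<h$, also accumulate the sum of $(c-\mu_a)^j(\mathbf q_a^T\mathbf g)\mathbf q_a$ over the $\mu_a$ in that interval. Afterwards all $u_a$ are available, so $\sigma^*$ can be computed. Combine the accumulated vectors according to (2) and (14). The components in (2) are orthogonal, and each has relative error at most $\varepsilon$. □

## 7 Conclusion

For exact boundary steps, the $4ln$ words read by compact-representation solvers cannot be reduced to leading order by any semialgebraic encoding of the stored pairs, provided the registers hold $o(ln)$ words and $r^2=o(ln)$. In the updating task this holds for both norms of [6]. In the prepared task it holds for the $\ell_2$ norm, while the shape-changing norm needs only one pass. The constraints need only one pass in every case.

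The bounds are worst-case statements over admissible pairs, and we do not claim that the hard instances arise along a run of a particular method. They count transfers in exact real arithmetic and make no statement about rounding errors or running times. Theorem 2 applies to the step of Algorithm 2 in [6]. Theorem 1 applies to the limit of the Newton iteration in Algorithm 1 of [6], and it does not cover that iteration stopped early. The optimal traffic at a prescribed accuracy, with words of finite length, remains open.
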